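\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\eps}{\epsilon}

\title{\bf A Short Proof of the Rates of Convergence\\ in Lipschitz Convex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mazumder, Choudhury,
Iyengar and Sen on the rate of convergence of the least squares estimator (LSE)
over Lipschitz convex functions, for arbitrary fixed design points. The known
proof rests on Bronshtein's entropy bound for convex bodies and on a general
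rate theorem for LSEs. We replace the first by a count of non-decreasing
integer sequences and the second by one telescoping sum. The result is a finite
sample bound on the expected loss, of the order of the square of the rate
originally stated. We also show that the rate as originally stated follows in
a few lines from the Lipschitz condition and a bound on the error variances.
\end{abstract}

\section{Introduction}
Suppose that a convex function $\phi$ on $\X=[0,1]^d$ is to be recovered from
the responses $Y_i=\phi(X_i)+\eps_i$ at fixed points $X_1,\ldots,X_n\in\X$.
Write $\C_L$ for the set of convex functions on $\X$ that are $L$-Lipschitz in
the Euclidean norm $\|\cdot\|_2$. The \emph{Lipschitz convex} least squares
estimator (LSE) and its loss are
\begin{equation}\label{eq:LSE}
\hat\phi_{n,L}\in\operatorname*{arg\,min}_{\psi\in\C_L}
 \sum_{i=1}^n\bigl(Y_i-\psi(X_i)\bigr)^2,
\qquad
\ell_n:=\frac1n\sum_{i=1}^n\bigl(\hat\phi_{n,L}(X_i)-\phi(X_i)\bigr)^2 .
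\end{equation}
The fitted values are the projection of $Y$ onto a closed convex subset of
$\R^n$, so $\ell_n$ is a well-defined random variable. For independent
sub-Gaussian errors and $\phi\in\C_{L_0}$ with $L_0<L$,
\citet[Theorem~2]{MCIS} state that $\ell_n=O_\pr(r_n)$, where
\begin{equation}\label{eq:rates}
r_n=\begin{cases}
n^{-2/(d+4)} & \text{if } d\le 3,\\
n^{-1/4}(\log n)^{1/2} & \text{if } d=4,\\
n^{-1/d} & \text{if } d\ge5.
\end{cases}
\end{equation}
Their method in fact gives $r_n$ as the rate of $\sqrt{\ell_n}$, and the result
is quoted with the corresponding exponents by \citet{KGGS}. We therefore take
the stronger statement $\ell_n=O_\pr(r_n^2)$ as our target. Related results are
due to \citet{L14} and \citet{B15}.

The original proof has three parts. The first is an entropy bound for bounded
Lipschitz convex functions \citep[Theorem~3.2]{GS13}. It is derived, through
epigraphs and the Hausdorff metric, from the theorem of \citet{Br76} on convex
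bodies in $\R^{d+1}$; see \citet[Section~8.4]{D99} for a proof of that theorem.
The second is the general theory that converts entropy integrals into rates by
chaining and peeling \citep[Theorem~9.1]{vdG00}. The third is a comparison of
$\hat\phi_{n,L}$ with an auxiliary, uniformly bounded LSE. We use none of these
results. Our argument has the following components.

\medskip\noindent
{\bf Discretization:} In Section~\ref{sec:disc} we add $\frac12\|x\|_2^2$ to a
convex function, take the convex conjugate, and round its values on a fixed
grid. The rounded values determine the function to second order in the mesh.
They can be counted one grid line at a time, because on a line a convex
function has non-decreasing increments. No geometry of convex bodies is needed.

\medskip\noindent
{\bf Risk Bound:} In Section~\ref{sec:rate} we deduce that
$\E\,\ell_n\le Cr_n^2$. Telescoping over dyadic grids gives a quadratic
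inequality for the error, which we solve directly, without peeling. Working
modulo additive constants removes the auxiliary estimator.

\medskip\noindent
{\bf A Shortcut:} In Section~\ref{sec:var} we observe that the literal
statement $\ell_n=O_\pr(r_n)$ requires no convexity, no covering numbers and no
exponential moments.

\paragraph{Context and Earlier Ideas:}
Parametrizing a convex surface by ``point plus normal'' goes back at least to
\citet{D74}. \citet{B15} use its functional form, ``point plus subgradient'',
to construct max-affine approximations. That conjugation preserves uniform
covering numbers is the key observation of \citet{HSM}, and counting rounded
functions through their increments is a device of \citet{KT61}. The closest
work to Section~\ref{sec:disc} is that of \citet{W26}, who compares convex
functions through their Moreau envelopes on a fixed grid. Up to sign and a
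quadratic term, this is the transform we use. Wang combines it with an integral
representation of smooth functions, and finds the exact order of the worst-case
risk (which is $\sqrt{(\log n)/n}$ when $d=4$) for Gaussian errors and a random
design with density bounded above and below. What we add is the line-by-line
count, which uses neither smoothness of the transform nor regularity of the
design. The telescoping sum is the simplest form of chaining \citep{D67}, and
the shortcut is the dyadic argument of \citet{D69}; we claim no novelty for
either technique.

\section{Discretizing Lipschitz Convex Functions}\label{sec:disc}

\paragraph{Preliminaries.}
Let $\F:=\{f\in\C_1: f(0)=0\}$. A function $f\in\F$ has at every $x\in\X$ a
subgradient $\xi$ with $\|\xi\|_2\le1$. (At an interior point any subgradient
will do; at a boundary point take a limit of these.) Put
\[
g(x):=f(x)+\tfrac12\|x\|_2^2,
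\qquad
g^*(z):=\max_{y\in\X}\,\{\langle z,y\rangle-g(y)\},\quad z\in\R^d .
\]
Thus $x\mapsto\langle z,x\rangle-g^*(z)$ is the highest affine function of
slope $z$ below $g$.

We keep only the slopes in a grid, and we round the intercepts. For an integer
$m\ge1$, let $G_m:=m^{-1}\mathbb{Z}^d\cap[-1,2]^d$ and define
\begin{equation}\label{eq:T}
a(z):=\lceil m^2g^*(z)\rceil,
\qquad
T_mf(x):=\max_{z\in G_m}\Bigl\{\langle z,x\rangle-\frac{a(z)}{m^2}\Bigr\}
          -\tfrac12\|x\|_2^2 .
\end{equation}
The next lemma, whose proof is in Section~\ref{pf:lem}, is the only place where
we use the convexity of the functions being fitted.

\begin{lem}\label{lem:disc}
For every integer $m\ge1$:

{\bf (a)} $0\le f-T_mf\le(1+d/8)\,m^{-2}$ on $\X$, for all $f\in\F$;

{\bf (b)} the set $\{T_mf: f\in\F\}$ has at most $\exp(C_d\,m^d)$ elements,
where $C_d$ depends only on $d$.
\end{lem}

\begin{rem}
Taking $m$ of order $\delta^{-1/2}$ shows that $\F$ has $\delta$-entropy
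$O(\delta^{-d/2})$ in the uniform metric. The lemma thus reproves the upper
bound of \citet{Br76} for convex functions. Counting the values $a(z)$
separately would lose a factor $\log m$.
\end{rem}

\section{Risk of the Lipschitz Convex LSE}\label{sec:rate}
Here is the main result; its proof is in Section~\ref{pf:main}.

\begin{thm}\label{thm:main}
Let $Y_i=\phi(X_i)+\eps_i$ for $i=1,\ldots,n$, where $n\ge2$. Suppose that
(i)~$X_1,\ldots,X_n$ are arbitrary fixed points of $\X$;
(ii)~$\phi\in\C_L$ for some $L>0$; and
(iii)~the $\eps_i$ are independent with mean zero, and
$\E\,e^{t\eps_i}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. Then the LSE
in~\eqref{eq:LSE} satisfies
\[
\E\,\ell_n\le C\,r_n^2,
\]
where $r_n$ is given by~\eqref{eq:rates} and $C$ depends only on $d$, $L$ and
$\sigma$.
\end{thm}

\begin{rem}
Markov's inequality gives $\ell_n=O_\pr(r_n^2)$. Since $r_n\le1$ and
$\C_{L_0}\subset\C_L$ for $L_0\le L$, this contains Theorem~2 of \citet{MCIS},
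whether $r_n$ is read as the rate of $\ell_n$ or of $\sqrt{\ell_n}$.
\end{rem}

\begin{rem}
The proof applies to the LSE over any convex subclass of $\C_L$ that contains
$\phi$ and is closed under adding constants. After replacing $L$ by $L\sqrt d$,
it therefore covers a bound on the $\|\cdot\|_\infty$-norm of the subgradients,
as in \citet{L14}.
\end{rem}

\section{Errors with Bounded Variance}\label{sec:var}
A reader who wants only $\ell_n=O_\pr(r_n)$ can skip Lemma~\ref{lem:disc} and
approximate by step functions. This gives the following result, proved in
Section~\ref{pf:var} independently of Theorem~\ref{thm:main}.

\begin{thm}\label{thm:var}
Assume (i) and (ii), let $n\ge 2$, and let the $\eps_i$ be uncorrelated, with
mean zero and variance at most $\sigma^2$. Then $\E\,\ell_n\le Cs_n$, where $C$
depends only on $d$, $L$ and $\sigma$, and
\[
s_n=\begin{cases}
n^{-1/2} & \text{if } d=1,\\
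n^{-1/2}\log n & \text{if } d=2,\\
n^{-1/d} & \text{if } d\ge3.
\end{cases}
\]
\end{thm}

\begin{rem}
We have $s_n=O(r_n)$ in every dimension. For $d\ge4$ this is immediate, and for
$d=1,2,3$ it follows from $\frac12>\frac25$, $\frac12>\frac13$ and
$\frac13>\frac27$.
\end{rem}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{pf:lem}
\begin{proof}
{\bf (a)} Fix $x\in\X$. For every $z$ we have
$a(z)/m^2\ge g^*(z)\ge\langle z,x\rangle-g(x)$, so $T_mf(x)\le f(x)$.
Next, let $\xi$ be a subgradient of $f$ at $x$ with $\|\xi\|_2\le1$. Since
$x+\xi\in[-1,2]^d$, some $z\in G_m$ satisfies $\|z-x-\xi\|_2^2\le d/(4m^2)$.
For all $y\in\X$ we have
$g(y)\ge g(x)+\langle x+\xi,y-x\rangle+\frac12\|y-x\|_2^2$, and hence
\[
\{\langle z,y\rangle-g(y)\}-\{\langle z,x\rangle-g(x)\}
\le\langle z-x-\xi,\,y-x\rangle-\tfrac12\|y-x\|_2^2
\le\tfrac12\|z-x-\xi\|_2^2 .
\]
Maximizing over $y$ gives $\langle z,x\rangle-g^*(z)\ge g(x)-d/(8m^2)$.
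Replacing $g^*(z)$ by $a(z)/m^2$ costs at most a further $m^{-2}$.

{\bf (b)} It suffices to count the arrays $(a(z))_{z\in G_m}$. Split $G_m$ into
$(3m+1)^{d-1}$ lines parallel to the first axis, and let $z_0,\ldots,z_{3m}$ be
the points of one line in increasing order. Along this line $g^*$ is a maximum
of affine functions with slopes $y_1\in[0,1]$. So the increments
$\Delta_j:=m^2\{g^*(z_j)-g^*(z_{j-1})\}$ satisfy
\[
0\le\Delta_1\le\Delta_2\le\cdots\le\Delta_{3m}\le m .
\]
The integers $j+\lfloor\Delta_j\rfloor$ therefore increase strictly within
$\{1,\ldots,4m\}$, which leaves at most $2^{4m}$ possibilities for the sequence
$(\lfloor\Delta_j\rfloor)_j$. Each of the $3m$ differences $a(z_j)-a(z_{j-1})$
is either $\lfloor\Delta_j\rfloor$ or $\lfloor\Delta_j\rfloor+1$. Finally,
$g(0)=0$ and $g\ge-\sqrt d$ give $0\le a(z_0)\le3dm^2$. Hence $a$ has at most
$(3dm^2+1)2^{7m}$ possible restrictions to each line, and the number of arrays
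is at most
\[
\bigl\{(3dm^2+1)\,2^{7m}\bigr\}^{(3m+1)^{d-1}}\le\exp(C_d\,m^d).\qedhere
\]
\end{proof}

\subsection{The basic inequality, modulo constants}\label{pf:basic}
This step is shared by both theorems. Dividing the responses by $L$, we may
take $L=1$. From now on $C$ denotes constants that depend only on $d$ and
$\sigma$. Identify a function with its vector of values at the design points,
write $\bar u$ for the average of the entries of $u\in\R^n$, and set
\[
\langle u,v\rangle_n:=\frac1n\sum_{i=1}^n(u_i-\bar u)(v_i-\bar v)
 =\frac1n\sum_{i=1}^n u_i(v_i-\bar v),
\qquad \|u\|_n^2:=\langle u,u\rangle_n .
\]
These quantities ignore additive constants, and
$n^{-1}\sum_iu_i^2=\bar u^2+\|u\|_n^2$.

Let $h:=\hat\phi_{n,1}-\phi$. The mean squared residual of $\psi\in\C_1$ is
$(\bar Y-\bar\psi)^2+\|Y-\psi\|_n^2$, and adding a suitable constant to $\psi$
removes the first term without changing the second. The LSE must therefore make
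the first term zero and minimize the second. This gives $\bar h=\bar\eps$ and,
on comparison with $\phi$, $\|\eps-h\|_n^2\le\|\eps\|_n^2$. Consequently
\begin{equation}\label{eq:basic}
\ell_n=\bar\eps^{\,2}+\|h\|_n^2,
\qquad
\|h\|_n^2\le2\langle\eps,h\rangle_n .
\end{equation}
In both theorems $\E\,\eps_i^2\le\sigma^2$ (under (iii), expand at $t=0$). Thus
$\E\,\bar\eps^{\,2}\le\sigma^2/n$, and it remains to bound $\E\|h\|_n^2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
Let $f:=\hat\phi_{n,1}-\hat\phi_{n,1}(0)\in\F$ and $h_k:=T_{2^k}f-\phi$ for
$k\ge0$. By Lemma~\ref{lem:disc}(a), $\|h-h_k\|_n\le C4^{-k}$. By
Lemma~\ref{lem:disc}(b), both $h_k$ and $h_{k+1}-h_k$ lie in a non-random
finite set $V_k$ with $\log|V_k|\le C2^{kd}$. Let $Z_k$ be the smallest
non-negative number such that
\[
\langle\eps,v\rangle_n\le Z_k\|v\|_n\qquad\text{for all }v\in V_k .
\]
For fixed $v$ with $\|v\|_n=1$, assumption (iii) gives
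$\E\,e^{t\langle\eps,v\rangle_n}\le e^{\sigma^2t^2/(2n)}$. The Chernoff and
union bounds then yield
$\pr\{nZ_k^2>2\sigma^2(\log|V_k|+u)\}\le e^{-u}$ for $u>0$, and integrating
over $u$ gives $\E Z_k^2\le2\sigma^2(\log|V_k|+1)/n$. Also $Z_k\le\|\eps\|_n$
by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:Z}
\E Z_k^2\le C\min\{2^{kd}/n,\,1\}.
\end{equation}

For any $j\ge0$, inequality~\eqref{eq:basic} and telescoping give
\[
\|h\|_n^2
\le2\langle\eps,h_j\rangle_n+2\sum_{k\ge j}\langle\eps,h_{k+1}-h_k\rangle_n
\le2Z_j\|h\|_n+C\sum_{k\ge j}4^{-k}Z_k ,
\]
where we used $\|h_j\|_n\le\|h\|_n+C4^{-j}$ and
$\|h_{k+1}-h_k\|_n\le C4^{-k}$. Substitute
$2Z_j\|h\|_n\le2Z_j^2+\frac12\|h\|_n^2$, move the last term to the left, and
take expectations. By~\eqref{eq:Z}, for any integer $J\ge j$,
\begin{equation}\label{eq:sum}
\E\|h\|_n^2\le
C\Bigl(\frac{2^{jd}}{n}+\frac1{\sqrt n}\sum_{k=j}^{J}2^{k(d-4)/2}+4^{-J}\Bigr).
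\end{equation}

Choose $j=\lfloor(\log_2n)/(d+4)\rfloor$ and $J=\lfloor(\log_2n)/d\rfloor$.
The first and last terms in~\eqref{eq:sum} are at most $n^{-4/(d+4)}$ and
$4n^{-2/d}$, and both are $O(r_n^2)$. The sum is geometric. For $d\le3$ it is
of the order of its first summand, so the middle term is $O(n^{-4/(d+4)})$.
For $d=4$ it is at most $J+1$, so the middle term is $O(n^{-1/2}\log n)$.
For $d\ge5$ it is of the order of its last summand, so the middle term is
$O(n^{-2/d})$. In each case this is $O(r_n^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}\label{pf:var}
\begin{proof}
Take the nested partitions of $\X$ into $2^{kd}$ cubes of side $2^{-k}$,
$k\ge0$. Now let $h_k$ be the step function that equals, on each cube, the
value of $h$ at its center. Then $h_0$ is constant, and
$\|h-h_k\|_n\le\sqrt d\,2^{-k}$ because $h$ is $2$-Lipschitz. After centering,
$h_k-h_{k-1}$ lies in a non-random space of centered vectors of dimension at
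most $\min\{2^{kd},n\}$. Let $(e_l)$ be a basis of this space that is
orthonormal for $\langle\cdot,\cdot\rangle_n$, and put
$W_k:=(\sum_l\langle\eps,e_l\rangle_n^2)^{1/2}$. The errors are uncorrelated,
so $\E\langle\eps,e_l\rangle_n^2\le\sigma^2/n$ and
$\E W_k^2\le\sigma^2\min\{2^{kd}/n,1\}$. By~\eqref{eq:basic} and the
Cauchy--Schwarz inequality,
\[
\|h\|_n^2\le2\sum_{k\ge1}\langle\eps,h_k-h_{k-1}\rangle_n
\le C\sum_{k\ge1}2^{-k}W_k .
\]
Taking expectations and splitting the sum at $J=\lfloor(\log_2n)/d\rfloor$,
\[
\E\|h\|_n^2\le C\Bigl(\frac1{\sqrt n}\sum_{k=1}^{J}2^{k(d-2)/2}+2^{-J}\Bigr)
\le Cs_n.\qedhere
\]
\end{proof}

\end{document}
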